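# Critical Points beyond Subnetworks in Deep Monomial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohn, Marchetti, Shabir, Shahverdi and Wang proved that the critical points of a monomial network of width $D$ and depth $L$ are its subnetworks, provided the activation degree exceeds $9(D(D-1))^{L-1}$. We prove lower bounds on the degree. Although $2D-1$ suffices for shallow networks, and for generic weights at any depth, it fails for deep networks. At degree $\frac52D-3$, we construct real weights with no inactive or redundant neuron, where the Jacobian retains only an $O(1/D)$ fraction of its rank. Over $\mathbb C$, critical non-subnetworks still occur at degree $\frac72D-7$. Moreover, when the last activation has a degree of its own, the degree it needs to preserve regularity is $D^{\Theta(L)}$.

## 1 Introduction

The parametrization of a neural network sends its weights to the function they compute. Weights where the Jacobian of this map loses rank are called *critical*. Singular Learning Theory (SLT) predicts that learning is biased towards them [Wat09], so describing them tells us which functions a model prefers.

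For fully-connected networks with activation $z^r$, such a description was obtained in [KMS+26]. If $r>9(D(D-1))^{L-1}$, where $D$ is the largest hidden width and $L$ is the depth, then the critical points are the *subnetworks*: weights with an inactive or redundant neuron. The bias is then towards networks that can be pruned, which is a form of Occam's Razor.

In this work, we ask how far the bound on $r$ can be lowered. The natural candidate is $r\ge 2D-1$. This is the exact threshold for one hidden layer, and it gives the expected rank for generic weights at every depth [UBDC25, MM25]. To our knowledge, no larger lower bound was known.

Our first main result rules out this candidate. At $r=\frac52D-3$, a real non-subnetwork can have a Jacobian of rank $O(LD)$ instead of $\Theta(LD^2)$, although every pair of consecutive layers is regular. At the same degree, critical points can be globally identifiable. Over $\mathbb C$, where the proof in [KMS+26] takes place, the equivalence still fails at $r=\frac72D-7$.

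Our second main result concerns depth. The argument in [KMS+26] is inductive: it shows that appending a layer of large degree to a regular network preserves regularity. We determine the degree that this step needs, uniformly in the degree of the earlier layers, up to a constant in the exponent. It is $D^{\Theta(L)}$. This lower bound uses two distinct activation degrees. When all degrees are equal, our lower bounds are linear in $D$.

Both results come from layers whose outputs share a factor of almost full degree.

## 2 Related Work

**Degree thresholds.** The algebraic study of monomial networks began in [KTB19]. Identifiability at degree quadratic in the width is due to [FRWY25], and holds at all non-subnetworks by [KMS+26, Appendix A]. The linear bounds of [UBDC25, MM25] concern generic weights. Our examples show that their conclusion on the rank does not extend to all non-subnetworks.

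**Singularities and subnetworks.** For shallow single-output networks with $r\geq 2D-1$, the singular points of the neuromanifold are the subnetworks, apart from one boundary case [GKM26]. Graziani [Gra26] found singular points that are not subnetworks. His examples use a degree below $2D-1$, and arise from disconnected fibers. Ours are rank drops, and occur above $2D-1$.

**Sums of powers.** Averaging over roots of unity is a classical source of relations among powers, used by Molluzzo and by Newman and Slater [NS79]; see [Rez03]. We combine it with a reflection symmetry. Our real construction glues solutions at separated scales, in the spirit of Viro's patchworking [Vir06]. Our upper bound follows the scheme of [KMS+26], with a Wronskian argument as in [NS79].

## 3 Background

We fix notation and collect the facts about sums of powers that we need.

### 3.1 Networks, Subnetworks and Critical Points

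Fix widths $(d_0,\dots,d_L)$ with $d_0,\dots,d_{L-1}\ge2$, and degrees $(r_1,\dots,r_{L-1})$. Weights $\mathbf W=(W_1,\dots,W_L)$ define vectors of forms in the input $\mathbf x$:
$$p^{(1)}=W_1\mathbf x,\qquad p^{(\ell+1)}=W_{\ell+1}\big(p^{(\ell)}\big)^{r_\ell},$$
with powers taken entrywise. We call the entries of $p^{(\ell)}$ the *neurons* of layer $\ell$, and their powers its *activations*. The parametrization is $\varphi(\mathbf W)=f_{\mathbf W}=p^{(L)}$. The *truncation* of $\mathbf W$ is the network $(W_1,\dots,W_{L-1})$, whose output is $p^{(L-1)}$.

**Definition 1** ([KMS+26]). The weights $\mathbf W$ are a *subnetwork* if, for some $0<\ell<L$, the matrix $W_\ell$ has a zero row or two proportional rows, or $W_{\ell+1}$ has a zero column. They are *regular* if the Jacobian $\mathrm J_{\mathbf W}\varphi$ has its generic rank, and *critical* otherwise.

We call $\mathbf W$ *identifiable* if $f_{\mathbf W}$ determines it up to permuting and rescaling neurons. Infinitesimal rescalings give the *trivial* vectors $\mathbf M\in\ker \mathrm J_{\mathbf W}\varphi$, namely
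$$M_\ell=\Lambda_\ell W_\ell-r_{\ell-1}W_\ell\Lambda_{\ell-1},\qquad \Lambda_\ell\text{ diagonal},\quad\Lambda_0=\Lambda_L=0. \tag{1}$$
A dot denotes the derivative along $\mathbf M$. Unless stated otherwise, all networks satisfy
$$r_\ell\ge 2d_\ell-1\qquad(0<\ell<L). \tag{2}$$

**Theorem 3.1** ([UBDC25, Corollary 17 and Proposition 10]). *Under (2), the generic rank of the Jacobian is $\sum_{\ell=1}^L d_\ell d_{\ell-1}-\sum_{\ell=1}^{L-1}d_\ell$.*

Thus, a non-subnetwork is regular exactly when all its kernel vectors are trivial.

*Remark 3.1.* At a non-subnetwork, a nonzero trivial vector has at least two nonzero components. Indeed, if $\Lambda_i$ and $\Lambda_j$ are the first and last nonzero matrices in (1), then $M_i\neq0$ and $M_{j+1}\ne0$. So a kernel vector with exactly one nonzero component proves criticality.

### 3.2 Relations among Powers

**Lemma 3.2** (Jordan's lemma; see [IK99]). *Let $l_1,\dots,l_n$ be pairwise non-proportional binary linear forms. If $\sum_i c_il_i^s=0$, where the $c_i$ are forms of degree $e$, not all zero, then $s<(n-1)(e+1)$.*

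This is dual to Hermite interpolation: vanishing to order $e+1$ at $n$ points imposes independent conditions on forms of degree $s+e$ when $n(e+1)\le s+e+1$.

*Remark 3.2.* For $L=2$, the kernel equations have the form $\sum_i c_il_i^{r-1}=0$ with $c_i$ linear. After restriction to a generic plane, Lemma 3.2 shows that all shallow non-subnetworks satisfying (2) are regular. The bound is sharp for the architecture $(3,D,1)$ with $D\ge3$. At $r=2D-2$, the rank drops when the $l_i$ involve only two variables.

**Lemma 3.3.** *Let $u_1,\dots,u_n$ be nonzero binary forms of equal degree, and put $\eta=\min_{i\ne j}\deg\big(u_i/\gcd(u_i,u_j)\big)$. If $\sum_i c_iu_i^s=0$, where the $c_i$ are forms of degree $\gamma$, not all zero, then*
$$\big(s-n(n-2)\big)\eta\le(n-1)\gamma .$$

*Proof.* We may assume $s>n(n-2)$. Keep a minimal linearly dependent set of $k\ge2$ nonzero terms, and divide its $u_i$ by their gcd. They now have degree $\eta'\ge\eta$. Dehomogenize so that no root lies at infinity.

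The Wronskians of any $k-1$ of these terms are nonzero and mutually proportional, of degree at most $(k-1)(\gamma+s\eta')$. At a point $t$, omit a term with $u_i(t)\ne0$. This shows that the Wronskian vanishes at $t$ to order at least $(s-k+2)\sum_i\operatorname{ord}_tu_i$. Summing over $t$ gives $k(s-k+2)\eta'\le(k-1)(\gamma+s\eta')$, which implies the claim. ∎

The case $\gamma=0$ is the Newman–Slater theorem: the $s$-th powers of $n$ pairwise non-proportional forms are independent when $s>n(n-2)$.

## 4 Motivation: Common Factors, and their Role in Criticality

A layer of degree $r$ normally multiplies the degree of a ratio of neurons by $r$. A common factor can make the multiplier much smaller.

**Definition 2.** A *compressor* of type $(n,r,e)$ is an identity
$$\Psi(x,y):=\sum_{i=1}^n(a_i,b_i)\,l_i^r=g\cdot(x^e,y^e),$$
where $l_1=x,\ l_2=y,\ l_3,\dots,l_n$ are pairwise non-proportional linear forms, and $g\ne0$ is a form. It is *active* if no pair $(a_i,b_i)$ vanishes.

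A compressor forces the partial derivatives of the next layer into a small space.

**Proposition 4.1.** *Take a compressor with $e\mid r$, and let $v$ be the dimension of $\mathcal A_0=\langle l_1^r,\dots,l_n^r\rangle\cap\mathbb C[x^e,y^e]$. Consider a non-subnetwork with architecture $(2,n,d_2,1)$ and degrees $(r,s)$. Suppose that its first layer consists of the $l_i$, and that its second layer contains $p_j=g\cdot(x^e+jy^e)$ for $1\le j\le k$. If $kv>s+r/e$, then it is critical.*

*Proof.* By varying only $W_2$, we can prescribe $\dot p_1,\dots,\dot p_k\in\mathcal A_0$ arbitrarily and keep the other neurons fixed. Then $\dot f=s\sum_jW_3[1,j]\,p_j^{s-1}\dot p_j$ is $g^{s-1}$ times a form of degree $s-1+r/e$ in $x^e,y^e$. These forms span a space of dimension $s+r/e<kv$. Hence, some nonzero choice gives $\dot f=0$, and Remark 3.1 applies. ∎

**Example 4.2.** Let $C=(1+\sqrt5)/2$ and $r=14$. Take the six forms $x$, $y$, $x\pm C^{1/2}y$, $x\pm C^{-1/2}y$, and set
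$$g=x^2y^2\big(x^8+3\sqrt5\,x^6y^2+12x^4y^4+3\sqrt5\,x^2y^6+y^8\big).$$
For $1\le j\le6$, the coefficient of $x^{14-2j}y^{2j}$ in $1001\,x^2g$ is $\binom{14}{2j}\alpha_j$, where
$$(\alpha_1,\dots,\alpha_6)=(11,\ 3\sqrt5,\ 4,\ \sqrt5,\ 1,\ 0).$$
Since $\alpha_{j-1}+\alpha_{j+1}=\sqrt5\,\alpha_j$, this sequence is a combination of $C^j$ and $C^{-j}$. So $x^2g$ lies in the span of the six $14$-th powers, and by symmetry so does $y^2g$. The compressor is active by Lemma 3.2, applied to $\sum_i(a_iy^2-b_ix^2)l_i^{14}=0$.

Here $v=4$ and $6\cdot4>14+7$. Thus, the architecture $(2,6,6,1)$ has a real critical non-subnetwork at degree $14$, whereas $2D-1=11$.

### 4.1 Relation to SLT

In [KMS+26], the bias towards a parameter is measured by the rank of its Jacobian. A subnetwork that keeps $D'$ generic neurons in each hidden layer has rank at least $(L-2)D'(D'-1)$. We will construct non-subnetworks of rank $O(LD)$. By this measure, they are favored even over subnetworks that keep only a suitable multiple of $\sqrt D$ neurons per layer.

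## 5 Main Results

We start with networks whose activations all have the same degree $r$.

**Theorem 5.1.**

*(a) Let $D=4\nu+2$ with $\nu\ge1$, $r=\frac52D-3$, and $L\ge3$. The architecture $(2,D,\dots,D,1)$ of depth $L$ has a real non-subnetwork $\mathbf W$ with*
$$\operatorname{rk}\mathrm J_{\mathbf W}\varphi\le 6r(L-1),$$
*while the generic rank is $(L-2)D(D-1)+2D$. Over $\mathbb C$, the same holds for every even $D\ge6$ and $r=3D-4$.*

*(b) Let $D=4\nu+2$ with $\nu\ge23$, and $r=\frac52D-3$. In the architecture $(2,D,8,1)$, every non-subnetwork is identifiable, but some real non-subnetwork is critical.*

*(c) Let $D\ge10$ be even, and $r=\frac72D-7$. The architecture $(2,D,D,1)$ has a complex critical non-subnetwork.*

Next, we isolate the inductive step of [KMS+26].

**Definition 3.** Consider networks of depth at most $L$, hidden widths at most $D$, and degrees $(q,\dots,q,r)$ satisfying (2). Let $R(D,L)$ be the least integer such that, for all $q$ and all $r\ge R(D,L)$, every non-subnetwork with regular truncation is regular.

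By induction on the depth, all non-subnetworks are regular when $q=r\ge R(D,L)$.

**Theorem 5.2.** *Let $D\ge16$ be divisible by $4$, and $L\ge4$. Over both $\mathbb R$ and $\mathbb C$,*
$$D^{\lfloor L/2\rfloor-1}<R(D,L)\le(2D^2)^{L-1}.$$
*Moreover, $R(D,3)=\Theta(D^2)$.*

In contrast, the corresponding step for identifiability needs only $r>4D(D-1)$ at every depth, by the Newman–Slater theorem.

The proofs need compressors whose degree exceeds twice their width. We construct these first.

**Lemma 5.3.** *For $2\le e\le m$, there is a complex compressor of type $(2m+2,\,6m+e,\,e)$. It is active if $e=2$, and it has $v\ge4$ if $e=m$.*

*Proof.* Put $r=6m+e$ and
$$\lambda=\frac{\binom r{4m}}{\binom r{2m}}=\prod_{j=1}^e\frac{4m+j}{2m+j},\qquad \mu=\frac{\binom r{5m}}{\binom rm}=\prod_{j=1}^e\frac{5m+j}{m+j}.$$
Then $\mu>\lambda\ge\frac{4m+1}{m+1}\ge3$. Define $\tau>0$ by
$$\tau^2=\frac{(1+\lambda)(\mu-1)}{\mu-\lambda}.$$
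Since $\tau^2>4$, we have $\tau=C+C^{-1}$ with $C>1$. Take the forms $x$, $y$, and $x+cy$ with $c^m\in\{C,C^{-1}\}$. The span $\mathcal A$ of their $r$-th powers is invariant under exchanging $x$ and $y$.

Averaging over the $m$-th roots of $C^{\pm1}$, and subtracting multiples of $x^r$ and $y^r$, gives
$$\sum_{j=1}^6\binom r{jm}\alpha_j\,x^{r-jm}y^{jm}\in\mathcal A\quad\text{whenever}\quad \alpha_{j-1}+\alpha_{j+1}=\tau\alpha_j . \tag{3}$$
Choose the solution with $(\alpha_2,\alpha_3,\alpha_4)=(\lambda,(1+\lambda)/\tau,1)$. Then $\tau\alpha_1=\lambda\tau^2-1-\lambda$ and $\tau\alpha_5=\tau^2-1-\lambda$. By the choice of $\tau$, we get $\alpha_1=\mu\alpha_5$.

Set $g_j=\binom r{jm}\alpha_j$ for $1\le j\le6$, and $g_0=g_6$. We have $g_1=g_5$ and $g_2=g_4\neq 0$, so $g=\sum_{j=0}^6g_jx^{(6-j)m}y^{jm}$ is nonzero and symmetric. By (3), $x^eg\in\mathcal A$, and hence $y^eg\in\mathcal A$.

If $e=2$, apply Lemma 3.2 to $\sum_i(a_iy^2-b_ix^2)l_i^r=0$. The number $n'$ of nonzero pairs satisfies $6m+2<3(n'-1)$, so $n'=2m+2$. If $e=m$, then $\mathcal A_0$ contains $x^r$, $y^r$ and the two-dimensional space (3). ∎

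**Lemma 5.4.** *For every $\nu\ge1$, there is a real active compressor of type $(4\nu+2,\,10\nu+2,\,2)$, with $v\ge2\nu+2$, such that neither $x$ nor $y$ divides $g$.*

The proof is in Appendix A.

*Proof of Theorem 5.1.* (a) Take an active compressor of type $(D,r,2)$ from Lemma 5.4, or from Lemma 5.3 in the complex case. Let $W_1$ have rows $l_i$, and let $E$ be the $2\times D$ matrix with columns $(a_i,b_i)$. Put $W_\ell=W_1E$ for $1<\ell<L$, and $W_L=(1,c)E$ for a generic real $c$. Both $W_1$ and $E$ have rank two, and $E$ has no zero column. So $\mathbf W$ is not a subnetwork.

Fix $1<\ell<L$, and write $(u,w)=\Psi^{\circ(\ell-2)}(x,y)$. Layer $\ell-1$ has neurons $l_k(u,w)$, and layer $\ell$ has neurons $g(u,w)\,l_i(u^2,w^2)$. The later layers see the activations of layer $\ell$ only through $E$. By the chain rule, there are forms $F_1,F_2$, independent of $i$ and $k$, such that
$$\frac{\partial f_{\mathbf W}}{\partial W_\ell[i,k]}=(a_iF_1+b_iF_2)\,g(u,w)^{r-1}\cdot l_i(u^2,w^2)^{r-1}\,l_k(u,w)^r .$$
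The product of the last two factors is a form of degree $3r-2$ in $u,w$. Thus, these $D^2$ derivatives span at most $2(3r-1)$ dimensions. The matrices $W_1$ and $W_L$ have $3D\le6r$ entries in total, which gives the bound. The generic rank comes from Theorem 3.1.

(b) Apply Proposition 4.1 to the compressor of Lemma 5.4, with $k=d_2=8$, $s=r$, and output weights equal to $1$. This is a non-subnetwork because the compressor is active. It is critical because $8(2\nu+2)>15\nu+3$.

Now let $\mathbf W$ be any non-subnetwork, and suppose $f_{\mathbf V}=f_{\mathbf W}$. By Lemma 3.2, the eight second-layer neurons of $\mathbf W$ are nonzero and pairwise non-proportional. As $r>16\cdot14$, the Newman–Slater theorem makes each of them proportional to a second-layer neuron of $\mathbf V$. After permuting and rescaling, the second layers coincide and $V_3=W_3$.

Equating these layers gives relations among the $r$-th powers of at most $2D\le r+1$ linear forms. Each first-layer neuron of $\mathbf W$ occurs in one of them. By Lemma 3.2, the first layers also coincide after permuting and rescaling, and then $V_2=W_2$.

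(c) Write $D=2m+2$, and use Lemma 5.3 with $e=m$, so that $r=7m$. Apply Proposition 4.1 with $k=2m+1$, $s=r$, and output weights equal to $1$. Give the remaining second-layer neuron generic incoming weights, so that no neuron is inactive or redundant. The inequality $4(2m+1)>7m+7$ holds for $m\ge4$. ∎

For Theorem 5.2, we run compressors alongside pure powers, so that the gap between their degrees compounds. Fix the compressor of Lemma 5.4 with $\nu\ge3$, and write its type as $(n,q,2)$. Call a layer *narrow* if its four neurons are
$$A=Gx^e,\qquad B=Gy^e,\qquad X=x^{\kappa e},\qquad Y=y^{\kappa e}. \tag{4}$$
For $k\ge1$, define a real network $\mathbf T_k$ as follows.

- Layer 1 consists of the $l_i$.
- Layer 2 is $(\Psi(x,y),x^q,y^q)$. It is narrow, with $(G,e,\kappa)=(g,2,q/2)$.
- Layer 3 has identity weights. It is narrow, with $(G,e,\kappa)=(g^q,2q,q/2)$.
- Then, $k-1$ times, append two layers. The first is the *wide* layer with neurons $P_i=l_i(A^q,B^q)$, $X^q$ and $Y^q$. The second is the narrow layer $(\Psi(A^q,B^q),X^{q^2},Y^{q^2})$.

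Each repetition acts by
$$(G,e,\kappa)\longmapsto\big(G^{q^2}g(x^{qe},y^{qe}),\ 2qe,\ \kappa q/2\big). \tag{5}$$
The output of $\mathbf T_k$ is its layer $2k+1$, which is narrow with $\kappa=(q/2)^k$. The network is not a subnetwork. It satisfies (2), since $q\ge2(n+2)-1$.

**Proposition 5.5.** *The network $\mathbf T_k$ is regular.*

*Proof.* By induction from (5), every narrow layer has the following properties.

1. Neither $x$ nor $y$ divides $G$. Modulo $t^q$, the polynomial $G(1,t)$ is a nonzero scalar times a positive power of $g(1,t)$. Hence, no positive power of $G(1,t)$ is constant modulo $t^q$. The same holds for $G(t,1)$.
2. The form $G$ has fewer than $qe$ distinct roots.
3. From layer 3 on, $g^\kappa$ divides $G$.

Let $\mathcal A$ be the span of the activations of a hidden layer $\ell\ge2$. Its elements have the form
$$G^mH+\alpha x^{m\kappa e}+\beta y^{m\kappa e},\qquad H\in\mathbb C[x^{qe},y^{qe}],\quad \deg H=me. \tag{6}$$
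Here $m=q$ for a narrow layer. For a wide layer, $m=q^2$, and $G,e,\kappa$ come from the preceding narrow layer. We call the last two neurons of a layer *pure*, and make two observations.

*(O1) If (6) is divisible by $G^2$, then $\alpha=\beta=0$.* Indeed, a nonzero binomial has no multiple root outside $xy=0$. Together with Lemma 3.2, this also shows that the activations of each layer are linearly independent.

*(O2) If (6) is divisible by $Z^{q-1}$ for a pure neuron $Z$, then it is a scalar multiple of $Z^q$.* Say $Z$ is a power of $y$, and note that $\deg Z^{q-1}>me\ge q$. Set $(x,y)=(1,t)$ and reduce modulo $t^q$. Property 1 gives $H(1,0)=\alpha=0$. Then $Z^{q-1}$ divides $H$, so $H=0$ by degree.

Now fix a kernel vector $\mathbf M$, and call a neuron $p$ *rigid* if $\dot p\in\mathbb Cp$. It suffices to show that all neurons are rigid. Indeed, writing $\dot p^{(\ell)}=\Lambda_\ell p^{(\ell)}$, independence of the activations then gives (1).

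The output neurons are rigid, and we proceed by descending induction. If layer $\ell+1$ is rigid, then the neurons $p_i$ of layer $\ell$ satisfy
$$\sum_iw_i\,p_i^{q-1}\dot p_i\in\langle p_i^q\rangle_i\qquad\text{for all $w$ in the row span of }W_{\ell+1}. \tag{7}$$
For $\ell\ge2$, this row span contains the coordinate vectors of the pure neurons, which are therefore rigid by (O2). For the other neurons, there are three cases.

**Case 1: the layer is narrow.** The matrix $W_{\ell+1}$ has rank four, so (7) and (O1) give $A^{q-1}\dot A=aA^q+bB^q$. Since $x$ divides $A$ but not $B$, we get $b=0$. Hence $A$ is rigid, and similarly so is $B$.

**Case 2: the layer is wide.** Let $A,B,X,Y$ be the preceding layer. Set $(x,y)=(1,t)$, $U=A^q$, $V=B^q$, and $S=V/U=t^{qe}$. Then $X^q=1$ and $Y^q=S^\kappa$, so
$$\dot P_i=l_i(\dot U,\dot V)+m_i(U,V)+\mu_i+\mu_i'S^\kappa$$
for some linear forms $m_i$ and scalars $\mu_i,\mu_i'$. Let $w$ be either $(a_i)_i$ or $(b_i)_i$. By (7) and (O1),
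$$\sum_iw_iP_i^{q-1}\dot P_i\in\langle P_i^q\rangle_i,\qquad\text{and hence}\qquad \sum_iw_i\,l_i(1,S)^{q-1}\dot P_i\in U\,\mathbb C[S]. \tag{8}$$

We first show that $\mu_i=\mu_i'=0$. Put $\Phi_0=\sum_iw_i\mu_il_i(1,S)^{q-1}$ and $\Phi_1=\sum_iw_i\mu_i'l_i(1,S)^{q-1}$. Since $G^{q-1}$ divides $U,V,\dot U,\dot V$, it divides $\Phi_0+S^\kappa\Phi_1$ by (8). The map $t\mapsto S$ is unramified at the roots of $g$. By property 3, the polynomial $\Phi_0+S^\kappa\Phi_1\in\mathbb C[S]$ vanishes somewhere to order at least $(q-1)\kappa$. Its degree is at most $q-1+\kappa$, so it is zero.

By Vandermonde's determinant, a nonzero combination of the $l_i(1,S)^{q-1}$ has order at most $n-2$, or exactly $q-1$, at $S=0$. If $\Phi_0=-S^\kappa\Phi_1$ were nonzero, we would get $\kappa\le n-2$ or $q-n+1\le\kappa\le q-1$. But $\kappa=q/2$ or $\kappa\ge q$, and $n-2<q/2<q-n+1$. Thus $\Phi_0=\Phi_1=0$. Lemma 3.2 gives $w_i\mu_i=w_i\mu'_i=0$ for both choices of $w$. As the compressor is active, $\mu_i=\mu_i'=0$.

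Now (8) says that $\mathrm J\Psi(1,S)\,(\dot U,\dot V)^\top\in U\,\mathbb C[S]^2$. The components of $\Psi$ are non-proportional forms of equal degree, so their Jacobian determinant is nonzero. It follows that $\dot A/A$ and $\dot B/B$ lie in $\mathbb C(t^{qe})$.

A nonconstant element of this field has at least $qe$ distinct poles in $\mathbb C^*$, or a pole of order at least $qe$ at $0$ or $\infty$. Both are excluded by (4) and property 2. Hence $A$ and $B$ are rigid, and each $\dot P_i$ is a linear form in $U,V$. Since $q\ge2n-1$, Lemma 3.2 applied to the first relation in (8) gives $w_i\dot P_i\in\mathbb CP_i$. So all $P_i$ are rigid.

**Case 3: $\ell=1$.** The $\dot l_i$ are linear forms, and the last step of Case 2 applies to (7). ∎

We can now prove the second main result.

*Proof of Theorem 5.2.* **Lower bounds.** Write $D=4\nu+4$ and $k=\lfloor L/2\rfloor-1$. The network $\mathbf T_k$ has widths at most $D$, and $q/2=5\nu+1\ge D$. Append to its output (4) the layer
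$$f=A^r+B^r+X^r+Y^r,\qquad r=\kappa+1=(q/2)^k+1 .$$
This is a real non-subnetwork of depth $2k+2\le L$. Its truncation is regular by Proposition 5.5.

The neurons $X,Y$ lie in the same layer as $A,B$. So, by varying only the weights entering that layer, we can arrange $\dot A=Y$, $\dot B=-X$ and $\dot X=\dot Y=0$. Then
$$\dot f=r\,(A^\kappa Y-B^\kappa X)=r\,G^\kappa\big(x^{\kappa e}y^{\kappa e}-y^{\kappa e}x^{\kappa e}\big)=0 .$$
By Remark 3.1, the network is critical. Hence $R(D,L)>r>D^k$.

For depth three, apply Proposition 4.1 to Lemma 5.4, with $k=d_2=4\nu+2$ and $s=8\nu^2+7\nu+2$. The truncation is regular by Remark 3.2. Thus $R(4\nu+2,3)>8\nu^2$, and $R$ is monotone in $D$.

**Upper bounds.** These increase with $L$, so we may assume that the depth is exactly $L$. Let $\mathbf W$ be a critical non-subnetwork with regular truncation. A linear relation among the activations of a layer $\ell\le L-2$ would make the truncation critical, by Remark 3.1. So the neurons in each hidden layer are nonzero and pairwise non-proportional.

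Let $\mathbf M$ be a nontrivial kernel vector, and write $p=p^{(L-1)}$. For each output $o$,
$$\sum_ic_{oi}\,p_i^{r-1}=0,\qquad c_{oi}=M_L[o,i]\,p_i+rW_L[o,i]\,\dot p_i .$$
If all $c_{oi}$ vanished, then $\dot p=\Lambda p$ and $M_L=-rW_L\Lambda$ for a diagonal $\Lambda$. Subtracting a trivial vector would leave a nontrivial kernel vector of the truncation. So some $c_{oi}$ is nonzero.

Restrict all forms to a generic plane. Let $\eta_\ell\ge1$ be the quantity $\eta$ of Lemma 3.3 for the neurons of layer $\ell$. That lemma gives
$$r\le(D-1)^2+(D-1)\,q^{L-2}/\eta_{L-1}. \tag{9}$$
Take distinct neurons $i,j$ of a hidden layer $\ell+1$, and let $h_i,h_j$ be their quotients by their gcd. As in [KMS+26, Lemma 5.3], we have the nontrivial relation
$$\sum_k\big(W_{\ell+1}[i,k]\,h_j-W_{\ell+1}[j,k]\,h_i\big)\big(p^{(\ell)}_k\big)^q=0 . \tag{10}$$
If $q\ge2D^2$, Lemma 3.3 gives $\eta_{\ell+1}\ge q\eta_\ell/(2D)$, so $q^{L-2}/\eta_{L-1}\le(2D)^{L-2}$. If $q<2D^2$, this ratio is at most $(2D^2)^{L-2}$. In both cases, (9) yields $r<(2D^2)^{L-1}$.

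For $L=3$, Lemma 3.2 applied to (10) gives $q<(D-1)(\eta_2+1)\le2(D-1)\eta_2$. Then (9) yields $r<3(D-1)^2$. ∎

*Remark 5.1.* The linear order in Theorem 5.1(b) is optimal for that architecture. Suppose that $D\ge50$ and $r\ge8D$, and that a non-subnetwork is critical. With eight neurons in the last hidden layer, the argument above gives $(r-49)\eta_2\le7r$, so $\eta_2\le7$. Then $r<(D-1)(\eta_2+1)<8D$, a contradiction.

*Remark 5.2.* Even for equal degrees, the key independence statement [KMS+26, Lemma 5.4] has no depth-free version. It excludes relations $p_1^{r-1}h_1=p_2^{r-1}h_2$, where $p_i$ is in the last hidden layer and $h_i$ is any form of the same degree, not proportional to $p_i$.

Let $r\ge2D\ge6$, and start from $(A,B)=(x,y)$. Repeat $L-2$ times the layer with neurons $A,B,B+A,\dots,B+(D-2)A$, followed by
$$(A,B)\longmapsto\Big(A^r,\ \sum_j(-1)^j\tbinom{D-2}j(B+jA)^r\Big).$$
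Let the final pair be $(p_1,p_2)$. At $x=1$, we have $p_1=1$ and $\deg p_2=(r-D+2)^{L-2}$. If $(D-2)(L-2)\ge r\ln r$, then $h_1=p_2^{r-1}/p_1^{r-2}$ is therefore a form, and $h_2=p_1$ completes the relation. We do not claim that these networks are critical.

## 6 Conclusions and Future Work

We have shown that the degree needed to identify critical points with subnetworks is larger for deep networks than for shallow ones. Common factors among neurons can destroy almost all of the Jacobian's rank without making any neuron inactive or redundant. When these factors accumulate across layers, the last activation needs a degree exponential in the depth.

For equal degrees, our lower bounds are $\frac52D-O(1)$ over $\mathbb R$ and $\frac72D-O(1)$ over $\mathbb C$. We have not determined whether that threshold is linear in the width, or whether it is bounded in the depth. By Lemma 3.2, the compressors of type $(D,3D-4,2)$ are optimal for $e=2$, so a superlinear bound would need other identities. It would also be interesting to know whether the real and complex thresholds differ.

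## A Real Compressors

This appendix proves Lemma 5.4. Put $K=5\nu$, $r=2K+2$, and
$$\phi_j=\frac{\binom r{2j}}{\binom r{2j+2}}=\frac{(2j+1)(2j+2)}{(r-2j)(r-2j-1)},\qquad 0\le j\le K .$$
These numbers increase strictly, and $\phi_{K-j}=1/\phi_j$.

**Step 1: reduction to interpolation.** It suffices to find $2\nu$ distinct positive nodes $c_i$ and nonzero real pairs $(u_i,v_i)$, such that $\alpha_j=\sum_iu_ic_i^j$ and $\beta_j=\sum_iv_ic_i^j$ satisfy
$$\beta_j=\phi_j\alpha_j\qquad(0<j<K), \tag{11}$$
$$\beta_0\ne\phi_0\alpha_0,\qquad\beta_K\ne\phi_K\alpha_K,\qquad\beta_0\ne0,\qquad\alpha_K\ne0. \tag{12}$$
Indeed, set $g_j=\binom r{2j}\alpha_j$ for $0<j\le K$, and $g_j=\binom r{2j+2}\beta_j$ for $0\le j<K$. These definitions agree by (11). Let
$$g=\sum_{j=0}^Kg_jx^{2K-2j}y^{2j},\qquad H_i=\tfrac12\big((x+\sqrt{c_i}\,y)^r+(x-\sqrt{c_i}\,y)^r\big).$$
Comparing coefficients gives
$$x^2g=\sum_iu_iH_i+(\beta_0/\phi_0-\alpha_0)\,x^r-\alpha_{K+1}\,y^r,$$
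$$y^2g=\sum_iv_ic_i^{-1}H_i-\beta_{-1}\,x^r+(\phi_K\alpha_K-\beta_K)\,y^r .$$
This is a real compressor with $4\nu+2$ forms. By (12), it is active and $g_0g_K\ne0$. The space $\mathcal A_0$ contains the $2\nu+2$ forms $H_i,x^r,y^r$, which are independent by Lemma 3.2.

**Step 2: four equations with two nodes.** Consider the cross-ratio
$$[t_1,t_2,t_3,t_4]=\frac{(t_4-t_1)(t_3-t_2)}{(t_2-t_1)(t_4-t_3)}.$$
For a geometric progression of ratio $C$, it equals $C+1+C^{-1}$.

Put $z_j=2j-K$ and $\rho=(K+1)(K+2)$. Then $\frac{\phi_j-1}{\phi_j+1}=\frac{(2K+3)z_j}{z_j^2+\rho}$. Hence, the cross-ratio of four consecutive $\phi_j$, whose $z_j$ have mean $z$, is
$$\chi(z)=3\,\frac{(1+12/w)(1+4/w)}{1-16z^2/w^2},\qquad w=\rho-z^2-3>4|z| .$$
It exceeds $3$, and is strictly increasing in $|z|$.

For $0\le o<\nu$, consider the block of indices $5o<j<5o+5$. Since $\chi>3$, there are $C_o>1$ and a real Möbius map $T\mapsto(b_o+b_o'T)/(a_o+a_o'T)$ that sends $C_o^j$ to $\phi_j$ on this block. Equivalently,
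$$E_o(j):=(b_o+b_o'C_o^j)-\phi_j\,(a_o+a_o'C_o^j)=0\qquad(5o<j<5o+5). \tag{13}$$
The map is invertible, so both $(a_o,b_o)$ and $(a'_o,b'_o)$ are nonzero. We need three further facts.

(i) *Both $E_o(5o)$ and $E_o(5o+5)$ are nonzero.* Otherwise $\chi(z)=\chi(z\pm2)$, where $z=10o+5-K$ is the mean of the block. This forces $|z|=1$, but $5$ divides $z$.

(ii) *The equations (13) have a Jacobian of rank four in the five unknowns $a_o,a_o',b_o,b_o',C_o$.* They are linear in the first four. The determinant with rows $(1,s_i,t_i,s_it_i)$ equals
$$\pm(s_2-s_1)(s_4-s_3)(t_2-t_1)(t_4-t_3)\big([s_1,\dots,s_4]-[t_1,\dots,t_4]\big).$$
So the determinant of the linear system, as a function of $C>1$, is a nonvanishing factor times $C+1+C^{-1}-\chi(z)$. Its zero at $C_o$ is simple. By Jacobi's formula, the system has rank three, and the derivative of (13) in $C_o$ lies outside its image.

(iii) *We have $b_0+b_0'\ne0$ and $a_{\nu-1}+a_{\nu-1}'C_{\nu-1}^K\ne0$.* If the first quantity vanished, then $[0,\phi_1,\phi_2,\phi_3]=[\phi_1,\phi_2,\phi_3,\phi_4]$. Explicitly,
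$$\frac{14(3K-2)}{13K-22}=\frac{(13K-14)(13K-22)}{(3K-2)(17K-46)} .$$
This reduces to $(K-6)(K-14)(11K-10)=0$, which is false for $K=5\nu$. Since $\phi_{K-j}=1/\phi_j$, vanishing of the second quantity leads to the same equation.

**Step 3: gluing the blocks.** Let $\omega_o(j)=\frac52o(o+1)-oj$. For $\varepsilon>0$, set
$$\alpha_j=\sum_o\varepsilon^{\omega_o(j)}(a_o+a_o'C_o^j),\qquad\beta_j=\sum_o\varepsilon^{\omega_o(j)}(b_o+b_o'C_o^j).$$
These sequences have the form required in Step 1, with nodes $\varepsilon^{-o}$ and $\varepsilon^{-o}C_o$. Divide the $j$-th equation of (11) by $\varepsilon^{\min_o\omega_o(j)}$. This gives a polynomial system in $\varepsilon$ and the $5\nu$ unknowns. Since $\omega_o(j)-\omega_{o-1}(j)=5o-j$, at $\varepsilon=0$ it consists of (13) and
$$E_{o-1}(5o)+E_o(5o)=0\qquad(0<o<\nu). \tag{14}$$

By (i), we can solve (14) by successively multiplying the vectors $(a_o,a_o',b_o,b_o')$ by nonzero scalars. Such rescalings preserve (13). The derivative of (14) along them is a bidiagonal matrix of rank $\nu-1$. Together with (ii), this shows that the Jacobian of the whole system in the unknowns is surjective.

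By the implicit function theorem, the system has real solutions for all small $\varepsilon>0$, converging to this one. For small $\varepsilon$, the nodes are distinct and the coefficient pairs are nonzero. At $j=0$ and $j=K$, the first and the last block dominate, respectively. So (12) follows from (i) and (iii). ∎
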